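# Calibrating after the measurement: minimax estimation of quadratic functionals in inverse problems with a probe of finite energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic functionals in a Gaussian inverse problem whose eigenvalues must be learnt from the noisy response to a probe of finite energy. We derive the minimax rates when the probe is chosen before the signal is measured and when it is chosen afterwards. Choosing it afterwards can be polynomially better, although this brings no gain for reconstructing the signal. For Sobolev signals and mildly ill-posed operators, the resulting rate is the one known for a probe of infinite energy, apart from one new term that couples the two noise levels. This term contains an iterated logarithm, which is exact and comes from a quantitative form of Hardy's uncertainty principle.

## 1. Introduction

### 1.1. Problem statement

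A signal $\theta$ is observed through an operator with unknown eigenvalues $\lambda$. To calibrate the operator, one also applies it to a known *probe* $g$. The data are
$$X_j=\lambda_j\theta_j+\varepsilon\xi_j,\qquad j\ge1,\tag{1}$$
$$Y_j=\lambda_jg_j+\sigma\eta_j,\qquad j\ge1,\tag{2}$$
with independent standard Gaussian errors and known $\varepsilon,\sigma\in(0,1)$. For given weights $\omega$ and a given reference point $\theta^\circ$, the target is
$$\mathfrak q(\theta)=\sum_{j\ge1}\omega_j^2(\theta_j-\theta_j^\circ)^2 .$$

The usual model with partially unknown operator, in which Kroll [Kro19] found the minimax rate for $\mathfrak q(\theta)$, is the case $g=(1,1,\dots)$. We call it the *impulse model*. Its probe has infinite energy, because each eigenvalue receives a full measurement of its own. Here we require $\sum_jg_j^2\le1$ and let the statistician choose $g$. Two questions arise.

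1. How much accuracy is lost in comparison with the impulse model?
2. Does it matter whether the probe is chosen before or after $X$ has been seen?

### 1.2. Related work

Learning an operator from training inputs goes back at least to [EK01]. In the impulse model, reconstruction of $\theta$ is treated in [CH05, JS13], testing in [MS17, Kro19, SJ20], and quadratic functionals in [Kro19], which is the closest work to ours. For Sobolev smoothness $p$ and degree of ill-posedness $a$, the rate in [Kro19] is
$$\varepsilon^2\vee\varepsilon^{16p/(4p+4a+1)}\vee\sigma^2\vee\sigma^{4p/a}.\tag{3}$$
Like the rates in [JS13, SJ20], it is the maximum of a function of $\varepsilon$ and a function of $\sigma$. Quadratic functionals are studied for a known operator in [Fan91, BM11] and in instrumental regression in [BC21]. Belitser [Bel16] allocates a precision budget over the coordinates of a directly observed signal. We know of no earlier minimax result for $\mathfrak q(\theta)$ under a calibration budget.

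Several of our tools are borrowed. Our probe combines two-phase sampling [Ney38], sampling proportional to size [HH43] and randomised evaluation of a series [RG15]. It also uses sample cloning [Tsy14], which [Kro19] brought to this problem. Bounding the information of a sequential design by its expected energy is standard in adaptive sensing [ACD13]. The duality between nearly unbiased estimators and pairs of priors, and its analysis by complex methods, appear in [LNS99, PW19]. Appendix C.1 adapts the Phragmén–Lindelöf argument behind Hardy's theorem [Har33]. A related logarithm occurs in polynomial approximation with the weight $\exp(-|x|)$ [FGR78].

### 1.3. Organisation and main contributions

Section 2 sets up the problem. Sections 3 and 4 give upper and lower bounds, and Section 5 compares the rates. In the setting of (3), the results are as follows, uniformly in $\varepsilon,\sigma\in(0,1)$.

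- If the probe is chosen **before** $X$ is seen, the term $\sigma^{4p/a}$ in (3) deteriorates to $\sigma^{8p/(2a+1)}$, with a logarithmic factor when $4p=2a+1$. We determine this rate for general weight sequences.
- If the probe is chosen **after** $X$ is seen, the minimax rate is the maximum of (3) and
$$\Big(\frac{\varepsilon^2\sigma}{\log\log(16+\Gamma)}\Big)^{4p/(2p+3a+1)},$$
where $\Gamma$ is the explicit function of $\varepsilon$ and $\sigma$ in (7). In particular, the full rate (3) is attained with finite energy once $\varepsilon$ is small enough relative to $\sigma$.
- One probe attains these rates, while the lower bounds hold for any number of sequentially chosen probes.
- For the reconstruction of $\theta$, the order of calibration and measurement does not affect the rate.

## 2. Methodology

### 2.1. Notation

We use the parameter classes of [Kro19],
$$\Theta=\Big\{\theta:\sum_j\gamma_j^2\theta_j^2\le L^2\Big\},\qquad \mathcal E=\{\lambda: d^{-1}\alpha_j\le|\lambda_j|\le d\alpha_j\text{ for all }j\}.$$
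The following assumption is in force throughout.

**Assumption 2.1.** The sequences $\alpha,\gamma,\omega$ are positive, $\alpha$ is non-increasing with $\alpha_1=1$, and $\omega/\gamma$ is non-increasing with limit zero. Moreover $d>1$ and $\theta^\circ\in\Theta$.

The *polynomial case* is $\omega_j=1$, $\gamma_j=j^p$, $\alpha_j=j^{-a}$ with $a,p>0$. Constants in $\lesssim$ and $\asymp$ depend only on $d$ in general statements, and on $a,p,L,d$ in statements about specific sequences. We write $\xi$ for a standard Gaussian variable, $\varphi$ for its density, and $H(x)=x^2-1$. Put
$$b_j=\frac{L^2\omega_j^2}{\gamma_j^2},\qquad v_j=\frac{\varepsilon^2\omega_j^2}{\alpha_j^2},\qquad s_j=\frac{\sigma}{\alpha_j},\qquad \nu_j=\frac{\lambda_j}{\alpha_j},\qquad u_j=\omega_j^2\theta_j^2,\qquad u_j^\circ=\omega_j^2(\theta_j^\circ)^2 .$$
Then
$$\theta\in\Theta\iff\sum_ju_j/b_j\le1.\tag{4}$$

### 2.2. Minimax estimation

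**Definition 2.2.** Let $U$ be an auxiliary random variable, independent of all errors. A *post-calibration scheme* has a finite number of rounds. In round $t$ it selects a probe $g^t$ as a measurable function of $(U,X,Y^1,\dots,Y^{t-1})$ and observes $Y^t$ as in (2), with fresh errors. The energies $e_j=\sum_t(g_j^t)^2$ must always satisfy $\sum_je_j\le1$. In a *pre-calibration scheme*, the probes may not depend on $X$.

An estimator is a function of all the data, including $U$. We define $\mathcal R_{\rm post}$ and $\mathcal R_{\rm pre}$ as the infimum of
$$\sup_{\theta\in\Theta}\sup_{\lambda\in\mathcal E}\mathbf E(\widehat{\mathfrak q}-\mathfrak q(\theta))^2$$
over all estimators and all schemes of the respective type.

For a positive non-decreasing sequence $V$, let $\Psi[V_k]=\sup_{k\ge1}(b_k^2\wedge V_k)$. This is subadditive in $V$. The indices $j$ with $V_j\le b_j^2$ form a finite initial segment. If $k\ge0$ is its length and $V_0=0$, then
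$$b_{k+1}^2\vee V_k\le\Psi[V].\tag{5}$$
Our rates are built from
$$\Psi_\varepsilon=\Psi\Big[\sum_{j\le k}v_j^2+\max_{j\le k}b_jv_j\Big],\qquad \Psi_\sigma=\Psi\Big[\max_{j\le k}b_j^2s_j^2\Big]=\sup_jb_j^2(1\wedge s_j^2),$$
$$\Psi_\sigma^{\rm pre}=\Psi\Big[\sum_{j\le k}b_j^2s_j^2\Big],\qquad \Psi_\times=\Psi\Big[\Big(\sum_{j\le k}v_js_j\Big)^2\Big].$$

In the polynomial case, set
$$k_\varepsilon=\varepsilon^{-4/(4p+4a+1)},\qquad k_\sigma=\sigma^{-1/a},\qquad k_\times=(\varepsilon^2\sigma)^{-1/(2p+3a+1)}.$$
Evaluating the power sums gives
$$\Psi_\varepsilon\asymp\varepsilon^2\vee k_\varepsilon^{-4p},\quad \Psi_\sigma\asymp\sigma^2\vee k_\sigma^{-4p},\quad \Psi_\times\asymp k_\times^{-4p},\quad \Psi_\sigma^{\rm pre}\asymp\sigma^2\vee\sigma^{8p/(2a+1)},\tag{6}$$
except that $\Psi^{\rm pre}_\sigma\asymp\sigma^2(1+|\log\sigma|)$ if $4p=2a+1$. Thus $\Psi_\varepsilon\vee\Psi_\sigma$ is the rate (3). Finally, put
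$$\Gamma=\frac{k_\varepsilon\wedge k_\sigma}{k_\times},\qquad \ell^\star=\log\log(16+\Gamma)\ge1,\qquad \Phi=\Big(\frac{\varepsilon^2\sigma}{\ell^\star}\Big)^{4p/(2p+3a+1)}.\tag{7}$$

### 2.3. A randomised series estimator

Once $X$ is known, only one weighted sum of inverse powers of the eigenvalues is needed. The next result, proved in Appendix B, estimates such a sum even when the energy is too small to learn most of its terms.

**Proposition 2.3.** *Given real numbers $w_j,w_j'$, $j\le k$, there are a single random probe $g$ with $\sum_jg_j^2\le1$ and a statistic $T(w,w')$ of $(U,Y)$ such that, for all $\lambda\in\mathcal E$,*
$$\mathbf E\Big(T(w,w')-\sum_{j\le k}\big(w_j\nu_j^{-2}+w_j'\nu_j^{-1}\big)\Big)^2\lesssim\Big(\sum_{j\le k}(|w_j|+|w_j'|)s_j\Big)^2 .$$

The error depends on the absolute values of the weights. We therefore look for estimators of a squared Gaussian mean whose first absolute moment is small under pure noise.

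**Definition 2.4.** An even measurable function $\psi$ is a *$(\delta,\kappa,K)$-kernel*, where $K\ge1\vee\kappa^{-1}$, if
$$|\mathbf E\psi(f+\xi)-f^2|\le\delta f^2\ \text{ for all }f\in\mathbb R,\qquad \mathbf E|\psi(\xi)|\le\kappa,\qquad \|\psi-H\|_\infty\le K.$$

Since $\mathbf E|H(\xi)|=4\varphi(1)<1$, the function $H$ is a $(0,1,1)$-kernel. Given $(\delta_j,\kappa_j,K_j)$-kernels $\psi_j$, we apply Proposition 2.3 conditionally on $X$ and set
$$\widehat{\mathfrak q}_k=T(w,w')+\sum_{j\le k}u_j^\circ,\qquad w_j=v_j\psi_j(X_j/\varepsilon),\qquad w_j'=-2\omega_j^2\theta_j^\circ X_j/\alpha_j .\tag{8}$$
We also put $\widehat{\mathfrak q}_0=0$.

## 3. Minimax upper bounds

**Theorem 3.1.** *If $s_j\le1$ for all $j\le k$, then, uniformly over $\Theta\times\mathcal E$,*
$$\mathbf E(\widehat{\mathfrak q}_k-\mathfrak q(\theta))^2\lesssim b_{k+1}^2+\max_{j\le k}\delta_j^2b_j^2+\sum_{j\le k}K_j^2v_j^2+\max_{j\le k}b_jv_j+\max_{j\le k}K_j^2b_j^2s_j^2+\Big(\sum_{j\le k}\kappa_jv_js_j\Big)^2.$$

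*Proof.* Put $f_j=\lambda_j\theta_j/\varepsilon$, so that $v_jf_j^2=\nu_j^2u_j$. Let $Q=\sum_{j\le k}(w_j\nu_j^{-2}+w_j'\nu_j^{-1}+u_j^\circ)$. By (4),
$$|\mathbf EQ-\mathfrak q(\theta)|\le\sum_{j\le k}\delta_ju_j+2\sum_{j>k}(u_j+u_j^\circ)\le\max_{j\le k}\delta_jb_j+4b_{k+1}.$$
Further, $\operatorname{Var}w_j\lesssim K_j^2v_j^2+v_ju_j$ and $\operatorname{Var}w_j'=4v_ju_j^\circ$. The sum of these variances, and hence $\operatorname{Var}Q$, is covered by the third and fourth terms of the claim.

Let $W_j=|w_j|+|w_j'|$. Proposition 2.3 and independence give
$$\mathbf E(\widehat{\mathfrak q}_k-Q)^2\lesssim\Big(\sum_{j\le k}s_j\mathbf EW_j\Big)^2+\sum_{j\le k}s_j^2\operatorname{Var}W_j .$$
The last sum is covered in the same way, because $s_j\le1$ and taking absolute values does not increase variances.

To bound $\mathbf EW_j$, write $|\psi_j(x)|=x^2+\chi(x)$ with $|\chi|\le2K_j$. The function $f\mapsto\mathbf E\chi(f+\xi)$ is even, and its second derivative $\mathbf E[\chi(f+\xi)H(\xi)]$ is at most $2K_j$. Hence $\mathbf E|w_j|\le v_j(\kappa_j+2K_jf_j^2)$. Also
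$$\mathbf E|w_j'|\le2\sqrt{u_j^\circ(\nu_j^2u_j+v_j)}\lesssim u_j+u_j^\circ+\kappa_jv_j+u_j^\circ/\kappa_j .$$
Thus $\mathbf EW_j\lesssim\kappa_jv_j+K_j(u_j+u_j^\circ)$, and (4) yields the last two terms. ∎

**Corollary 3.2.** $\mathcal R_{\rm post}\lesssim\Psi_\varepsilon\vee\Psi_\sigma\vee\Psi_\times$.

*Proof.* Take $\psi_j=H$, and choose $k$ as in (5), with $V$ the sum of the last four terms in Theorem 3.1. If some $s_j$ with $j\le k$ exceeds $1$, use instead the largest $k'$ with $s_{k'}\le1$. It satisfies $V_{k'}\le V_k$ and $b_{k'+1}^2\le\Psi_\sigma$. ∎

The term $\Psi_\times$ is the cost of probing coordinates in which $X_j$ is mostly noise. It can be reduced by accepting a small relative bias, as the next result shows. The proof is in Appendix C.1.

**Proposition 3.3.** *There is an absolute constant $C\ge1$ such that, for every $\ell\ge3$ and every integer $n\ge1$, a kernel exists with*
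$$\delta=C2^{-n},\qquad \kappa=Cn^2/\ell,\qquad K=C\exp(3\mathrm e^{\ell}).$$

The following two theorems are proved in Appendix D.

**Theorem 3.4.** *In the polynomial case, $\mathcal R_{\rm post}\lesssim\Psi_\varepsilon\vee\Psi_\sigma\vee\Phi$. The bound is attained with one probe.*

**Theorem 3.5.** *For general sequences, $\mathcal R_{\rm pre}\lesssim\Psi_\varepsilon\vee\Psi_\sigma^{\rm pre}$. The bound is attained with one deterministic probe.*

## 4. Minimax lower bounds

The theorems of this section are proved in Appendix E. Note that $\mathcal R_{\rm pre}\ge\mathcal R_{\rm post}$.

### 4.1. Lower bounds in terms of one noise level

**Theorem 4.1.** *For general sequences,*

(a) $\mathcal R_{\rm post}\gtrsim\Psi_\varepsilon$,

(b) $\mathcal R_{\rm post}\gtrsim\Psi_\sigma$,

(c) $\mathcal R_{\rm pre}\gtrsim\Psi_\sigma^{\rm pre}$.

Parts (a) and (b) adapt the hypotheses of [Kro19]. In (c), the signal is placed on a coordinate that the scheme neglects.

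### 4.2. A lower bound in terms of both noise levels

To obtain $\Phi$, we let the law of $\lambda_j\theta_j/\varepsilon$ depend slightly on $\lambda_j$, through a signed measure $\Delta$ of total mass zero. The observation $X_j$ then gives a hint about $\lambda_j$, whose strength is roughly proportional to $(\varphi*\Delta)/\varphi$ at $X_j/\varepsilon$. A scheme can spend its energy where the hints are strongest, so we would like this ratio to be bounded.

Hardy's theorem rules this out. A function that is $O(\mathrm e^{-x^2/2})$ together with its Fourier transform is a multiple of $\varphi$, which would force $\Delta=0$. The next proposition, proved in Appendix C.2, keeps the ratio bounded on $x^2\le8R$ at the cost of a factor $\log R$ in the second moment.

**Proposition 4.2.** *There are absolute constants $\ell_0\ge1$ and $c>0$ with the following property. For $\ell\ge\ell_0$ and $R=\mathrm e^\ell$, there is a signed measure $\Delta$ on $\mathbb R$ with $\Delta(\mathbb R)=0$ and*
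$$\int(1+\ell^2f^4)\,|\Delta|(\mathrm df)\le1,\qquad \Big|\int f^2\,\Delta(\mathrm df)\Big|\ge\frac c\ell,\qquad \frac{|\varphi*\Delta(x)|}{\varphi(x)}\le1+\mathrm e^{x^2/8-R}\quad(x\in\mathbb R).$$

**Theorem 4.3.** *In the polynomial case, $\mathcal R_{\rm post}\gtrsim\Phi$.*

## 5. Application to the timing of calibration

### 5.1. Quadratic functionals

Sections 3 and 4 combine to give our main result.

**Theorem 5.1.** *For general sequences, $\mathcal R_{\rm pre}\asymp\Psi_\varepsilon\vee\Psi_\sigma^{\rm pre}$. In the polynomial case, for all $\varepsilon,\sigma\in(0,1)$,*
$$\mathcal R_{\rm post}\asymp\varepsilon^2\vee\varepsilon^{\frac{16p}{4p+4a+1}}\vee\sigma^2\vee\sigma^{\frac{4p}a}\vee\Big(\frac{\varepsilon^2\sigma}{\log\log(16+\Gamma)}\Big)^{\frac{4p}{2p+3a+1}} .$$

If $4p>2a+1$, both types of scheme attain (3). Suppose instead that $4p<2a+1$, and let $\varepsilon=\sigma^r$ with $r>0$ fixed and $\sigma\to0$. With
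$$r_-=\frac{4p+4a+1}{4a+2}\ <\ r_+=\frac{2p+2a+1}{2a}\wedge\frac{3a+1}{4p},$$
a comparison of exponents gives three regimes.

1. If $r\le r_-$, both types of scheme attain (3).
2. If $r_-<r<r_+$, then $\mathcal R_{\rm post}\asymp(\varepsilon^2\sigma/\log|\log\sigma|)^{4p/(2p+3a+1)}$. This is polynomially larger than (3) and polynomially smaller than $\mathcal R_{\rm pre}$.
3. If $r\ge r_+$, post-calibration attains (3), while pre-calibration is polynomially slower.

**Table 1.** Minimax rates in two examples, for small noise levels.

| | $a=1,\ p=\tfrac12,\ \varepsilon\le\sigma^2$ | $\varepsilon=\sigma,\ p<\tfrac14$ |
|---|---|---|
| Impulse model [Kro19] | $\sigma^2$ | $\varepsilon^{16p/(4p+4a+1)}$ |
| Post-calibration | $\sigma^2$ | $\big(\varepsilon^3/\log\log(1/\varepsilon)\big)^{4p/(2p+3a+1)}$ |
| Pre-calibration | $\sigma^{4/3}$ | $\varepsilon^{8p/(2a+1)}$ |

**Remark 5.2.** The other three standard examples have $\omega_j=1$ and $\alpha_j\asymp\mathrm e^{-aj}$ or $\gamma_j\asymp\mathrm e^{pj}$. In all of them $\mathcal R_{\rm post}\asymp\Psi_\varepsilon\vee\Psi_\sigma$, which is the rate of the impulse model. Indeed, if $\alpha_j\asymp\mathrm e^{-aj}$, then $\sum_{j\le k}v_js_j\lesssim v_ks_k$ and
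$$b_k\wedge v_ks_k\le(b_k\wedge v_k)\vee b_k(1\wedge s_k),$$
so $\Psi_\times\lesssim\Psi_\varepsilon\vee\Psi_\sigma$. If $\alpha_j=j^{-a}$ and $\gamma_j\asymp\mathrm e^{pj}$, bounding a minimum by a geometric mean gives $\Psi_\times\lesssim\varepsilon^2\sigma\sup_k\mathrm e^{-2pk}k^{3a+1}\lesssim\varepsilon^2$.

### 5.2. Reconstruction of the signal

The advantage of post-calibration disappears if the target is $\theta$ itself. The proof is in Appendix F.

**Proposition 5.3.** *Under the loss $\sum_j\omega_j^2(\widehat\theta_j-\theta_j)^2$, the minimax risks for pre-calibration and post-calibration are both of order*
$$\sup_{k\ge1}\Big\{b_k\wedge\sum_{j\le k}(v_j+b_js_j^2)\Big\}.$$

## 6. Conclusion and open questions

One probe of finite energy, chosen after the measurement, attains the rate of the impulse model outside an explicit window of noise levels. Inside that window the two noise levels interact. Three questions remain.

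- For general sequences, we have only located $\mathcal R_{\rm post}$ between $\Psi_\varepsilon\vee\Psi_\sigma$ and $\Psi_\varepsilon\vee\Psi_\sigma\vee\Psi_\times$. What is its exact order?
- The kernels of Proposition 3.3 come from a duality argument with large constants. The explicit choice $\psi_j=H$ loses only a power of $\ell^\star$. Is there an optimal kernel in closed form?
- Our probes use $\alpha$, $\gamma$ and $d$. Do several rounds help when these are unknown?

## Appendix A. General tools for lower bounds

### A.1. Reduction to $\theta^\circ=0$

The sequence $-X$ is distributed as an observation of $-\theta$, and
$$\sum_ju_j=\tfrac12\big(\mathfrak q(\theta)+\mathfrak q(-\theta)\big)-\sum_ju_j^\circ .$$
At noise level $\sigma/\sqrt2$, a scheme designed for level $\sigma$ can be run twice, once on $X$ and once on $-X$. To do so, divide its probes by $\sqrt2$ and multiply the responses by $\sqrt2$. Hence, for either type of scheme, the minimax risk for $(\theta^\circ,\sigma)$ is at least that for $(0,\sigma/\sqrt2)$. Replacing $\sigma$ by $\sigma/\sqrt2$ changes our rates by bounded factors. We may therefore assume $\theta^\circ=0$ in the lower bounds.

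### A.2. Two fuzzy hypotheses

**Lemma A.1.** *Fix a scheme. Let $\pi_0,\pi_1$ be priors for $(\theta,\lambda)$ with $\lambda\in\mathcal E$, and let $\mathbf P_0,\mathbf P_1$ be the resulting laws of the data. Suppose that $\mathrm{KL}(\mathbf P_0,\mathbf P_1)\wedge\mathrm{KL}(\mathbf P_1,\mathbf P_0)\le1/2$ and that, for some numbers $q_0,q_1$ with $D=|q_1-q_0|$,*
$$\pi_h\big(\theta\in\Theta,\ |\mathfrak q(\theta)-q_h|\le D/4\big)\ge7/8,\qquad h=0,1.$$
*Then every estimator has maximal risk at least $D^2/128$.*

*Proof.* The events $B_h=\{|\widehat{\mathfrak q}-q_h|\ge D/2\}$ cover the sample space. By Pinsker's inequality, $\mathbf P_0(B_0)+\mathbf P_1(B_1)\ge1/2$. So under one of the priors, with probability at least $1/8$, both $\theta\in\Theta$ and $|\widehat{\mathfrak q}-\mathfrak q(\theta)|\ge D/4$ hold. ∎

### A.3. Information in a sequential scheme

Given $(U,X)$, the law $\mathbf Q_\lambda$ of the responses does not depend on $\theta$. Let $\lambda$ and $\lambda'$ differ in finitely many coordinates. Multiplying the Gaussian likelihood ratios of the successive rounds gives
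$$\log\frac{\mathrm d\mathbf Q_{\lambda'}}{\mathrm d\mathbf Q_\lambda}=\frac1{\sigma^2}\sum_j\Big\{(\lambda_j'-\lambda_j)\sum_tg_j^tY_j^t-\tfrac12(\lambda_j'^2-\lambda_j^2)e_j\Big\}.\tag{9}$$
Under $\mathbf Q_\lambda$, the variable $\sum_tg_j^tY_j^t-\lambda_je_j$ has mean zero. Therefore
$$\mathrm{KL}(\mathbf Q_\lambda,\mathbf Q_{\lambda'})=\frac1{2\sigma^2}\sum_j(\lambda_j-\lambda_j')^2\,\mathbf E_\lambda[e_j\mid U,X].\tag{10}$$

**Lemma A.2.** *Let $J$ be finite. Consider a prior under which $(\zeta_j)_{j\in J}$ are independent fair signs, independent of $(U,X)$. Suppose that $\lambda_j=\lambda_j^\pm$ when $\zeta_j=\pm1$, and that the other eigenvalues are fixed. Then the $\zeta_j$ are independent given the data, and their posterior means $m_j$ satisfy*
$$\mathbf E[m_j\mid X]=0,\qquad \mathbf Em_j^2\le\frac{(\lambda_j^+-\lambda_j^-)^2}{4\sigma^2}\,\mathbf Ee_j .$$

*Proof.* Posterior independence holds because the likelihood (9) factorises over $j$. The first identity is the tower property. Let $\mathbf P_\pm$ be the law of the data given $\zeta_j=\pm1$. It has density $1\pm m_j$ with respect to the unconditional law, so
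$$\mathrm{KL}(\mathbf P_+,\mathbf P_-)+\mathrm{KL}(\mathbf P_-,\mathbf P_+)=\mathbf E\Big[2m_j\log\frac{1+m_j}{1-m_j}\Big]\ge4\mathbf Em_j^2 .$$
Now condition on the other signs and use convexity of the divergence together with (10). This bounds the left side by $(\lambda_j^+-\lambda_j^-)^2\mathbf Ee_j/\sigma^2$. ∎

## Appendix B. Proof of Proposition 2.3

Put $W_j=|w_j|+|w_j'|$ and discard the indices with $W_j=0$. If none remain, take $T=0$. Let $\tau^2=d^{-4}/6$ and $\rho^2=1-d^{-4}/2$.

*Cloning.* If $g_j^2=Ns_j^2/\tau^2$ for an integer $N\ge1$, then $Z=Y_j/(\alpha_jg_j)$ has law $\mathcal N(\nu_j,\tau^2/N)$. Take auxiliary independent standard Gaussians $\tilde\eta_1,\dots,\tilde\eta_N$ with average $\bar\eta$. The *clones* $Z+\tau(\tilde\eta_i-\bar\eta)$ are independent with law $\mathcal N(\nu_j,\tau^2)$. Each clone thus costs energy $s_j^2/\tau^2$.

*Tasks.* For $m\ge0$, the task $(j,m)$ uses $2m+1$ clones $Z_0,\dots,Z_{2m}$ of coordinate $j$. It costs $c_{jm}=(2m+1)s_j^2/\tau^2$ and returns
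$$T_{jm}=d^{-2}(w_j+w_j'Z_0)\prod_{i=1}^m(1-d^{-2}Z_{2i-1}Z_{2i}).$$
Since $0\le1-\nu_j^2/d^2\le1-d^{-4}$, summing a geometric series gives
$$\sum_{m\ge0}\mathbf ET_{jm}=w_j\nu_j^{-2}+w_j'\nu_j^{-1}.$$
Each factor of the product has second moment
$$(1-\nu_j^2/d^2)^2+d^{-4}(2\nu_j^2\tau^2+\tau^4)\le1-d^{-4}+3\tau^2=\rho^2 .$$
Hence $\mathbf ET_{jm}^2\le2a_{jm}^2$ with $a_{jm}=W_j\rho^m$. Put
$$S=\sum_{j,m}a_{jm}\sqrt{c_{jm}}\lesssim\sum_jW_js_j .$$

*Sampling.* For $i\ge2$, let $I_i$ be the set of tasks with cost in $(2^{-i-1},2^{-i}]$, and let $A_i=\sum_{I_i}a_{jm}$. These sets contain finitely many tasks in total, and $\sum_iA_i2^{-i/2}\le\sqrt2S$. From each non-empty $I_i$, draw
$$N_i=\lceil A_i2^{i/2}/(3S)\rceil$$
tasks independently, with probabilities $a_{jm}/A_i$. The total cost is always at most $\sum_iN_i2^{-i}\le\sqrt2/3+1/2<1$.

Let $g_j^2$ be the total cost of the drawn tasks with first index $j$, and evaluate every drawn task on its own clones. Average the values $A_iT_{jm}/a_{jm}$ within each class, and let $T$ be the sum of these averages. All these values are independent, so
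$$\operatorname{Var}T\le\sum_i2A_i^2/N_i\le6\sqrt2S^2 .$$
The bias comes only from the tasks with $c_{jm}>1/4$. It is at most $\sum_{c_{jm}>1/4}\sqrt2a_{jm}\le2\sqrt2S$. ∎

## Appendix C. Two quantitative forms of Hardy's principle

### C.1. Proof of Proposition 3.3

If $n^2\ge\ell$, take $\psi=H$. Assume therefore that $n^2<\ell$, and put $R=\mathrm e^\ell\ge4\ell$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\varphi)$. Let $\mathcal G$ be the convex hull of the functions $\pm G_f$, $f\ne0$, where
$$G_f(x)=f^{-2}\mathrm e^{-f^2/2}(\cosh fx-1).$$
For bounded even $\chi$ with $\langle\chi,1\rangle=0$, a change of measure gives
$$\mathbf E\chi(f+\xi)=f^2\langle\chi,G_f\rangle.\tag{11}$$

Fix $G\in\mathcal G$ and write $G(x)=F(x^2)$. The function $F$ is entire, real on $\mathbb R$, and vanishes at $0$. Put $B=\max_{[0,R]}|F|$. We use $|\cosh z-1|\le|z|^2\mathrm e^{|\operatorname{Re}z|}$ and maximise the exponent over $f$. For $w=r\mathrm e^{\mathrm i\vartheta}$ with $0\le\vartheta\le\pi$, this gives
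$$|F(w)|\le r\exp\big(\tfrac r2\cos^2(\vartheta/2)\big).$$

*Step 1: a bound on $F$ in the disc $|w|\le4\ell$.* The function
$$u(w)=\log\Big|\frac{F(w)}{w+\mathrm i(B+1)}\Big|$$
is subharmonic near the closed upper half-plane. It satisfies $u\le0$ on $[0,R]$, and throughout the half-plane
$$u(r\mathrm e^{\mathrm i\vartheta})\le\frac r2\wedge\frac{r(\pi-\vartheta)^2}8 .\tag{12}$$
Write $\Lambda=\Lambda(r)=7+\log(R/r)$, and consider the domain
$$\Omega=\{r\mathrm e^{\mathrm i\vartheta}:0<r<R,\ 0<\vartheta<\pi-7/\Lambda(r)\}.$$
The function
$$h(w)=\operatorname{Im}\frac{w}{7-\mathrm i+\log R-\log w}=r\,\frac{\Lambda\sin\vartheta+(1+\vartheta)\cos\vartheta}{\Lambda^2+(1+\vartheta)^2}$$
is harmonic in $\Omega$ and continuous on $\overline\Omega$, with $h(0)=0$.

The numerator of the last fraction is at least $1$ on $\overline\Omega\setminus\{0\}$. For $\vartheta\le\pi/2$ it is at least $\sin\vartheta+\cos\vartheta$. For larger $\vartheta$ it is at least $\Lambda\sin(7/\Lambda)-1-\pi\ge7\sin1-1-\pi>1$. The denominator is at most $2\Lambda^2$. Together with the first expression for $h$, this gives
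$$\frac r{2\Lambda^2}\le h\le\frac r\Lambda .$$

It follows that $u\le49h$ on $\partial\Omega$:

- on the segment $[0,R]$, because $u\le0$;
- on the arc $r=R$, where $\Lambda=7$, by the first bound in (12);
- on the curve $\vartheta=\pi-7/\Lambda$, by the second bound in (12).

The maximum principle gives $u\le49r/\Lambda$ on $\overline\Omega$. On the rest of the upper half-disc of radius $R$, the same bound follows directly from (12). For $r\le4\ell$ we have $\Lambda\ge7+\ell-\log(4\ell)\ge\ell/2$, so $u\le392$. By conjugation symmetry,
$$\max_{|w|\le4\ell}|F(w)|\le M:=\mathrm e^{392}(B+5\ell).$$

*Step 2: a bound on $F'$.* Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $n$. By Cauchy's estimates, $|F-P|\le M4^{-n}$ and $|F'-P'|\le Mn4^{-n}/\ell$ on $[0,\ell]$. Markov's inequality for polynomials states that $\max_{[0,\ell]}|P'|\le(2n^2/\ell)\max_{[0,\ell]}|P|$. Hence, for an absolute constant $C_1$,
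$$4\max_{[0,\ell]}|F'|\le C_1(n^2B/\ell+2^{-n}).\tag{13}$$

*Step 3: a correction for one $G$.* Let $\chi_0(x)=(c_\ell-x^2)\mathbf 1_{\{x^2\le\ell\}}$, where $c_\ell=\mathbf E[\xi^2\mid\xi^2\le\ell]\in(0,1)$. Then $\langle\chi_0,1\rangle=0$ and $|\chi_0|\le\ell$. Moreover
$$\|H+\chi_0\|_{L^1(\varphi)}=2\mathbf E\big[H(\xi)\mathbf 1_{\{\xi^2>\ell\}}\big]\le6/\ell,$$
and, since $F(0)=0$,
$$|\langle\chi_0,G\rangle|\le\mathbf E[(1+\xi^2)\xi^2]\max_{[0,\ell]}|F'|=4\max_{[0,\ell]}|F'|.$$

Choose $x_0\in[0,\sqrt R]$ with $|G(x_0)|=B$. Choose intervals $J_0\ni0$ and $J_1\ni x_0$ in $[0,\sqrt R]$, both of length $\mathrm e^{-2R}$. Put
$$\chi_1(x)=\operatorname{sign}(G(x_0))\,\frac{\mathbf 1_{J_1}(|x|)-\mathbf 1_{J_0}(|x|)}{2\mathrm e^{-2R}\varphi(x)} .$$
Then $\langle\chi_1,1\rangle=0$, $\|\chi_1\|_{L^1(\varphi)}\le2$ and $|\chi_1|\le2\mathrm e^{3R}$. As $G'(0)=0$ and $|G''(x)|\le\mathrm e^{x^2/2}$, we have $|G'|\le\mathrm e^R$ on $[0,\sqrt R]$. So $\langle\chi_1,G\rangle\ge B-2\mathrm e^{-R}$.

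By (13) and $\mathrm e^{-R}\le2^{-n}$, the function $\chi=\chi_0-C_1(n^2/\ell)\chi_1$ satisfies $\langle\chi,G\rangle\le3C_12^{-n}$. For a suitable absolute constant $C\ge1\vee3C_1$, it belongs to
$$\mathcal C=\big\{\chi\text{ even}:\ \langle\chi,1\rangle=0,\ \|H+\chi\|_{L^1(\varphi)}\le Cn^2/\ell,\ \|\chi\|_\infty\le C\mathrm e^{3R}\big\}.$$

*Step 4: one correction for all $G$.* The set $\mathcal C$ is convex, closed and bounded in $L^2(\varphi)$, hence weakly compact. For a separately continuous bilinear form on two convex sets, one of them compact, infimum and supremum may be interchanged [Sio58]. Thus
$$\min_{\chi\in\mathcal C}\sup_{G\in\mathcal G}\langle\chi,G\rangle=\sup_{G\in\mathcal G}\min_{\chi\in\mathcal C}\langle\chi,G\rangle\le C2^{-n}.$$
For a minimiser $\chi$, equation (11) shows that $\psi=H+\chi$ is the required kernel. ∎

### C.2. Proof of Proposition 4.2

On the half-disc $\{|w|\le R,\ \operatorname{Im}w\ge0\}$, put $z=-\mathrm iw$ and
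$$\Xi(w)=\frac{\ell}{(1+\ell z)^4}\exp\big(-3z\log(\mathrm eR/z)\big),\qquad \Xi(0)=\ell,$$
with the principal logarithm. This function is holomorphic in the interior and continuous up to the boundary. For $z=r\mathrm e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi/2$ and $r\le R$,
$$\operatorname{Re}\big(z\log(\mathrm eR/z)\big)\ge r(\cos\vartheta+\vartheta\sin\vartheta)\ge r .$$
Therefore
$$|\Xi(w)|\le\ell(1+\ell^2|w|^2)^{-2}\mathrm e^{-3|w|}.\tag{14}$$

Let $\Delta_0$ be the symmetric signed measure on $\mathbb R$ whose image under $f\mapsto f^2$ is $\mathrm e^{w/2}\operatorname{Re}\Xi(w)\mathbf 1_{[0,R]}(w)\,\mathrm dw$. By (14), $\int(1+\ell^2f^4)\,\mathrm d|\Delta_0|\le\pi/2$.

Next,
$$\frac{\varphi*\Delta_0(x)}{\varphi(x)}=\operatorname{Re}\int_0^R\cosh(x\sqrt w)\,\Xi(w)\,\mathrm dw .$$
The factor $\cosh(x\sqrt w)$ is entire in $w$. By Cauchy's theorem, the integral equals minus the sum of the integrals over $[-R,0]$ and over the semicircle. On $[-R,0]$ we have $|\cosh(x\sqrt w)|\le1$. On the semicircle, $|\cosh(x\sqrt w)|\le\mathrm e^{|x|\sqrt R}\le\mathrm e^{x^2/8+2R}$. With (14), this gives
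$$\frac{|\varphi*\Delta_0(x)|}{\varphi(x)}\le\frac\pi4+\frac\pi2\,\mathrm e^{x^2/8-R}.$$

Finally, $\ell^{-1}\Xi(y/\ell)\to(1-\mathrm iy)^{-4}\mathrm e^{3\mathrm iy}$ for fixed $y>0$ as $\ell\to\infty$. Substituting $w=y/\ell$ and using (14) for domination, we obtain
$$\ell\int f^2\,\mathrm d\Delta_0\longrightarrow\operatorname{Re}\int_0^\infty\frac{y\,\mathrm e^{3\mathrm iy}}{(1-\mathrm iy)^4}\,\mathrm dy=-\int_0^\infty\frac{y\,\mathrm e^{-3y}}{(1+y)^4}\,\mathrm dy<0 .$$
The equality follows by rotating the contour to the positive imaginary axis. With $\delta_{\{0\}}$ the unit mass at zero, $\Delta=(\Delta_0-\Delta_0(\mathbb R)\delta_{\{0\}})/4$ has all the stated properties for large $\ell$. ∎

## Appendix D. Proofs of Section 3

### D.1. Proof of Theorem 3.4

Let $\Gamma_0$ be a sufficiently large constant. If $\Gamma\le\Gamma_0$, then $\Phi\asymp\Psi_\times$, and Corollary 3.2 applies. For $\Gamma>\Gamma_0$, put $k=\lceil k_\times(\ell^\star)^{1/(2p+3a+1)}\rceil$. Then
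$$k^{-4p}\asymp\Phi,\qquad \frac{\varepsilon^2\sigma k^{3a+1}}{\ell^\star}\asymp k^{-2p},\qquad k_\times\le k\le2\ell^\star k_\times\le\frac{k_\varepsilon\wedge k_\sigma}{\sqrt\Gamma}.\tag{15}$$
In particular $s_k\le1$.

Let $\ell=\ell^\star/2\ge3$. For $j\le k/\ell$, use $\psi_j=H$. For $k/\ell<j\le k$, use Proposition 3.3 with $n_j=1+\lceil2p\log_2(k/j)\rceil$. The common bound
$$K=C\exp\big(3\sqrt{\log(16+\Gamma)}\big)$$
grows more slowly than every positive power of $\Gamma$. We check the terms of Theorem 3.1.

- We have $b_{k+1}\lesssim k^{-2p}$, and $\delta_jb_j\lesssim k^{-2p}$ by the choice of $n_j$.
- By (15), $\sum_{j\le k}K_j^2v_j^2\le K^2k^{-4p}(k/k_\varepsilon)^{4p+4a+1}\lesssim k^{-4p}$.
- As $k\le k_\varepsilon$, we have $b_jv_j\lesssim\varepsilon^2(1\vee k^{2a-2p})\le\varepsilon^2\vee k^{-4p}$.
- For $j\le k/\ell$, we have $K_j=1$ and $b_j^2s_j^2\lesssim\sigma^2\vee k^{-4p}$, as $k\le k_\sigma$.
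- For $j>k/\ell$, we have $K_jb_js_j\lesssim K\ell^{2p}\Gamma^{-a/2}k^{-2p}\lesssim k^{-2p}$.

Lastly, $\sum_jn_j^2\lesssim k$, so
$$\sum_{j\le k}\kappa_jv_js_j\lesssim\varepsilon^2\sigma\Big((k/\ell)^{3a+1}+\frac{k^{3a}}\ell\sum_jn_j^2\Big)\lesssim\frac{\varepsilon^2\sigma k^{3a+1}}\ell\asymp k^{-2p}.$$
The risk is therefore at most of order $\varepsilon^2\vee\sigma^2\vee\Phi$. ∎

### D.2. Proof of Theorem 3.5

Fix $k\ge1$. Let $S=\sum_{j\le k}b_j^2s_j^2$, and take $g_j^2=b_j^2s_j^2/S$ for $j\le k$ and $g_j=0$ otherwise. Let $\widehat\lambda_j$ be a point of $\{x:d^{-1}\alpha_j\le|x|\le d\alpha_j\}$ nearest to $Y_j/g_j$. Then $|\widehat\lambda_j-\lambda_j|\le2|Y_j/g_j-\lambda_j|$, and so
$$\mathbf E(\lambda_j/\widehat\lambda_j-1)^2\le4d^2s_j^2/g_j^2 .\tag{16}$$
Consider
$$\widehat{\mathfrak q}=\sum_{j\le k}\omega_j^2\Big(\frac{X_j^2-\varepsilon^2}{\widehat\lambda_j^2}-\frac{2\theta_j^\circ X_j}{\widehat\lambda_j}+(\theta_j^\circ)^2\Big).$$
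Given $Y$, its variance is at most of order $\sum_{j\le k}v_j^2+\max_{j\le k}b_jv_j$. Its conditional bias is at most of order
$$b_{k+1}+\sum_{j\le k}(u_j+u_j^\circ)\,|\lambda_j/\widehat\lambda_j-1| .$$
By Minkowski's inequality, (16) and (4), the last sum has $L^2$-norm at most of order $\sqrt S$. Now choose $k$ by (5), taking $\widehat{\mathfrak q}=0$ if this gives $k=0$. ∎

## Appendix E. Proofs of Section 4

We assume $\theta^\circ=0$ and apply Lemma A.1 to an arbitrary scheme.

### E.1. Proof of Theorem 4.1

(a) Fix $\lambda=\alpha$. The divergence between two hypotheses is then that between the laws of $X$. Given $k$, let $V=\sum_{j\le k}v_j^2$ and $D=b_k\wedge\sqrt V$. Compare $\theta=0$ with the prior on the first $k$ coordinates that has independent fair signs and $u_j=Dv_j^2/V$. This prior is supported in $\Theta$, and $\mathfrak q(\theta)=D$ under it. Moreover
$$\mathrm{KL}\le\log(1+\chi^2)=\sum_{j\le k}\log\cosh(u_j/v_j)\le D^2/(2V)\le1/2 .$$

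Next let $\theta^{(j)}$ have the single non-zero coordinate $L/\gamma_j$, in position $j$. Compare it with $(1-\delta)\theta^{(j)}$, where $\delta=1\wedge\sqrt{v_j/b_j}$. The divergence is $\delta^2b_j/(2v_j)\le1/2$, and $D\ge b_j\wedge\sqrt{b_jv_j}$. Since $b$ is non-increasing and $\Psi$ is subadditive, the two bounds give (a).

(b) Put $c_d=1\wedge(d-1)$ and let $0<\delta\le c_d$. Compare $(\theta^{(j)},\alpha)$ with the pair obtained by dividing $\theta_j$ by $1+\delta$ and multiplying $\lambda_j$ by $1+\delta$. The law of $X$ is unchanged. By (10),
$$\mathrm{KL}=\frac{\delta^2\,\mathbf E_0e_j}{2s_j^2},\qquad D\ge\frac{b_j\delta}2 .$$
Since $e_j\le1$, we may take $\delta=c_d(1\wedge s_j)$.

(c) For a pre-calibration scheme, the expected energies under $\lambda=\alpha$ do not depend on $\theta$, and their sum is at most $1$. Given $k$, put $S=\sum_{j\le k}b_j^2s_j^2$. Some $j\le k$ has $\mathbf E_0e_j\le b_j^2s_j^2/S$. Use the hypotheses of (b) with this $j$ and $\delta=c_d(1\wedge\sqrt S/b_j)$. Then $\mathrm{KL}\le1/2$ and $D\gtrsim b_k\wedge\sqrt S$. ∎

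### E.2. Proof of Theorem 4.3

We shall fix a small constant $c_0\le1/6$ and then a large constant $\Gamma_0$. If $\Gamma\le\Gamma_0$, then $\Phi\le\Gamma_0^{4p}(k_\varepsilon\wedge k_\sigma)^{-4p}$, and Theorem 4.1 suffices. Assume $\Gamma>\Gamma_0$.

Take $k$ as in (15), and put $s=\sigma k^a=(k/k_\sigma)^a\le1$. The identity $\sigma^2k_\times^{2a+1}=(k_\varepsilon/k_\times)^{4p+4a+1}$ and (15) give
$$ks^2\ge\Gamma,\qquad s^{-2}\wedge ks^2\le(2\ell^\star)^{2a+1}\Gamma^{4p+4a+1}.\tag{17}$$
For the second inequality, use $s^{-2}\le\Gamma^{2a}$ if $k_\sigma\le k_\varepsilon$, and bound $ks^2$ otherwise.

*The priors.* Take $\Delta$ from Proposition 4.2 with $\ell=2\ell^\star$, so that $R=\log^2(16+\Gamma)$. Put $t=c_0s$, and define the probability measure
$$\mu=2t|\Delta|+t\ell^{-2}\mathcal N(0,1/3)+\mu_0\delta_{\{0\}},$$
where $\mu_0\ge1/2$ is the remaining mass. Then $\mu\pm t\Delta$ are probability measures, both dominated by $2\mu$. Since $2\ell f^2\le1+\ell^2f^4$,
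$$\int f^2\,\mathrm d\mu\le2t/\ell,\qquad\int f^4\,\mathrm d\mu\le3t/\ell^2 .$$

Under $\pi_h$, $h\in\{0,1\}$, the pairs $(\zeta_j,f_j)$, $k<j\le2k$, are independent. Here $\zeta_j$ is a fair sign, and given $\zeta_j$ the variable $f_j$ has law $\mu+h\zeta_jt\Delta$. Set
$$\lambda_j=\begin{cases}\alpha_j,&\zeta_j=1,\\ d\alpha_j,&\zeta_j=-1,\end{cases}\qquad \theta_j=\varepsilon f_j/\lambda_j .$$
For all other $j$, set $\lambda_j=\alpha_j$ and $\theta_j=0$.

*Separation and concentration.* Let $q_h$ be the mean of $\mathfrak q(\theta)$ under $\pi_h$. With constants that do not depend on $c_0$,
$$D=|q_1-q_0|=\frac{\varepsilon^2t}2(1-d^{-2})\Big|\int f^2\,\mathrm d\Delta\Big|\sum_{k<j\le2k}j^{2a}\gtrsim\frac{\varepsilon^2k^{2a+1}t}\ell\asymp c_0k^{-2p}.$$
The moment bounds for $\mu$ and (17) give
$$\mathbf E_{\pi_h}\sum_jj^{2p}\theta_j^2\lesssim c_0,\qquad \operatorname{Var}_{\pi_h}\mathfrak q(\theta)\lesssim\frac{\varepsilon^4k^{4a+1}t}{\ell^2}\lesssim\frac{D^2}{kt}\le\frac{D^2}{c_0\Gamma}.$$
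By the inequalities of Markov and Chebyshev, the priors satisfy the concentration condition of Lemma A.1 if $c_0$ is small and $\Gamma_0$ is large.

*Divergence.* Let $\beta=t(\varphi*\Delta)/(\varphi*\mu)$ and $\beta_j=\beta(X_j/\varepsilon)$. Since $\mu\ge2t|\Delta|$, we have $|\beta|\le1/2$. Under $\pi_0$ the signs are independent of $(U,X)$, so Lemma A.2 applies. As $\alpha_j\le k^{-a}$ for $j>k$, it yields
$$\sum_j\mathbf E_0m_j^2\le d^2s^{-2}.\tag{18}$$

The law of $(\zeta,U,X)$ under $\pi_1$ has density $\prod_j(1+\zeta_j\beta_j)$ with respect to its law under $\pi_0$. Given $(\zeta,U,X)$, the responses have the same law under both priors. By posterior independence,
$$\frac{\mathrm d\mathbf P_1}{\mathrm d\mathbf P_0}=\mathbf E_0\Big[\prod_j(1+\zeta_j\beta_j)\,\Big|\,\text{data}\Big]=\prod_j(1+m_j\beta_j).$$
Now $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, and $\mathbf E_0[m_j\beta_j]=0$. Hence
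$$\mathrm{KL}(\mathbf P_0,\mathbf P_1)\le\sum_j\mathbf E_0[m_j^2\beta_j^2].$$

By Proposition 4.2 and $\varphi*\mu\ge\varphi/2$, we have $|\beta|\le2t+\tilde\beta$, where
$$\tilde\beta(x)=\frac{t\,\mathrm e^{x^2/8-R}\varphi(x)}{\varphi*\mu(x)} .$$
We bound $\tilde\beta$ in two ways. First, the Gaussian component of $\mu$ gives $\varphi*\mu(x)\ge\frac12t\ell^{-2}\mathrm e^{x^2/8}\varphi(x)$, so $\tilde\beta\le2\ell^2\mathrm e^{-R}$. Second, $X_j/\varepsilon$ has density $\varphi*\mu\ge\varphi/2$, so
$$\mathbf E_0\tilde\beta(X_j/\varepsilon)^2\le2t^2\mathrm e^{-2R}\,\mathbf E\mathrm e^{\xi^2/4}\le3t^2\mathrm e^{-2R}.$$
Combining the first bound with (18), and the second with $|m_j|\le1$, we obtain
$$\mathrm{KL}(\mathbf P_0,\mathbf P_1)\le8d^2c_0^2+8d^2\ell^4\mathrm e^{-2R}(s^{-2}\wedge ks^2).$$
The factor $\mathrm e^{-2R}$ decays faster than every power of $\Gamma$. By (17), the right side is at most $1/2$ for small $c_0$ and large $\Gamma_0$. Lemma A.1 gives $\mathcal R_{\rm post}\gtrsim k^{-4p}\asymp\Phi$. ∎

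## Appendix F. Proof of Proposition 5.3

Fix $k\ge1$. Put $V=\sum_{j\le k}v_j$, $S=\sum_{j\le k}b_js_j^2$ and $z_j=b_js_j^2/S$.

*Upper bound.* For $j\le k$, take $g_j^2=z_j$ and $\widehat\theta_j=X_j/\widehat\lambda_j$, with $\widehat\lambda_j$ as in Appendix D.2. For $j>k$, take $g_j=\widehat\theta_j=0$. By (16) and (4), the risk is at most of order $b_{k+1}+V+S$. The zero estimator has risk at most $b_1$. Choose $k$ as in (5), with $b$ in place of $b^2$.

*Lower bound.* Both priors below set $\theta_j=0$ and $\lambda_j=\alpha_j$ for $j>k$. First take $\lambda=\alpha$ and give $\theta_1,\dots,\theta_k$ independent fair signs, with $u_j=v_j(1\wedge b_k/V)$. Then $\theta\in\Theta$, and each coordinate has signal-to-noise ratio at most $1$. The Bayes risk is therefore at least of order $\sum_ju_j=b_k\wedge V$.

Next, with $c_d$ as in Appendix E.1, put $\delta_j=c_d\sqrt{(b_k\wedge S)/b_j}$. Let the $\lambda_j$, $j\le k$, be independent and uniform on $\{\alpha_j,(1+\delta_j)\alpha_j\}$. Define $\theta_j$ by $\omega_j\lambda_j\theta_j=\alpha_j\sqrt{b_jz_j}$. Then $\theta\in\Theta$, and $X$ is independent of $\lambda$. Lemma A.2 gives $\mathbf Em_j^2\le\mathbf Ee_j/(4z_j)$. The two possible values of $\omega_j\theta_j$ differ by at least $\delta_j\sqrt{b_jz_j}/2$. So the Bayes risk of any post-calibration scheme is at least
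$$\frac1{16}\sum_{j\le k}b_jz_j\delta_j^2(1-\mathbf Em_j^2)\ge\frac{3c_d^2}{64}(b_k\wedge S).\qquad∎$$
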